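# Sharp thresholds for two-level ℓ₁ minimization with Gaussian measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-level ℓ₁-norm gives a weight $\rho<1$ to the $K$ largest components of a vector and weight one to the others. We determine, to leading order, how many noiseless Gaussian measurements it needs for $k$-sparse signals in $\mathbb R^n$, when $k\to\infty$, $k=o(n)$ and $K=O(k)$. For each fixed signal we find the sharp threshold for being the unique global minimizer. For all signals on one support, and for all $k$-sparse signals, explicit equations give the sharp thresholds for global recovery (when $K\ge k$) and for the absence of other local minimizers. With $\rho=1/10$ and $K=k$, the constants $2$ and $2e$ that multiply $k\log(n/k)$ for ℓ₁ minimization fall to about $0.38$ and $1.12$. Some signals have other local minimizers until about $3.25$ and $6.39$. The proof shows that a damped matching pursuit produces asymptotically optimal false solutions. The results extend to any fixed number of levels. The threshold for a fixed signal of norm $O(\sqrt k)$ also extends to separable concave penalties with finite slope at zero.

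*Keywords:* Compressed sensing; Non-convex penalty; Phase transition; Null space property; Matching pursuit

## 1. Introduction

In compressed sensing, a $k$-sparse signal $x^0\in\mathbb R^n$ is to be found from $b=\Phi x^0$, where $\Phi\in\mathbb R^{m\times n}$ and $m<n$. The standard decoder is
$$\min_x\ \|x\|_1\quad\text{s.t. }\Phi x=b. \tag{1}$$
For Gaussian $\Phi$ and $k\ll n$, the work of Donoho and Tanner [2] gives about $2k\log(n/k)$ measurements for one signal and $2ek\log(n/k)$ for all signals at once.

Non-convex penalties are used in the hope of needing fewer. Huang, Liu, Shi, Van Huffel and Suykens [1] proposed the two-level ℓ₁-norm
$$\rho\sum_{i\in I(x)}|x(i)|+\sum_{i\notin I(x)}|x(i)|, \tag{2}$$
where $I(x)$ indexes the $K$ components of largest magnitude. They observed a gain over (1) in experiments, and argued that a smaller $\rho$ brings sparser global minimizers but more local ones. Their recovery theorem assumes a truncated null space property, adapted from [3]. That assumption implies the ordinary null space property, so it applies only where (1) already succeeds.

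Later work treats several levels [4], null space conditions for non-separable penalties [5], and the case $\rho=0$, known as the trimmed lasso [6]. For one reweighting step of the same form as (2), a strict but unquantified gain was proved in [7] for certain amplitude distributions. For other non-convex penalties there are bounds, such as [8], and replica calculations, such as [9]. We know of no earlier sharp threshold for the global or local minimizers of (2). The obstacle is that a false solution can choose which $K$ columns of $\Phi$ receive the small weight.

This paper solves that selection problem asymptotically. Let $k\to\infty$, $n/k\to\infty$, and
$$\frac{2k\log(n/k)}{m}\to\kappa\in(0,\infty),\qquad \frac{2K\log(n/k)}{m}\to\lambda\in[0,\infty).$$
Define $c\in(\rho,1]$ and $\omega\in(0,1)$ by
$$2\log\frac{1-\rho}{c-\rho}+\frac{2\rho}{c-\rho}-\frac{2\rho}{1-\rho}=\lambda,\qquad \omega^2-1-2\log\omega=\kappa. \tag{3}$$
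For Gaussian $\Phi$, each property in Table 1 has probability tending to one under the stated inequality, and to zero under the reverse strict inequality.

**Table 1.** Sharp conditions for minimizing (2) subject to $\Phi x=\Phi x^0$.

| Property of $x^0$ | All $x^0$ on a fixed support | All $k$-sparse $x^0$ |
|---|---|---|
| Unique global minimizer (for $K\ge k$) | $\rho\sqrt\kappa<c$ | $\rho\sqrt\kappa<\omega c$ |
| Only local minimizer | $\sqrt\kappa<c$ | $\sqrt\kappa<\omega c$ |

We also obtain the global threshold for each individual signal, without the restriction $K\ge k$. These results describe minimizers. They do not supply an efficient decoder at the global threshold.

The main step is that a greedy algorithm represents a residual by false columns at asymptotically minimal cost. For $K=0$ this is a sharp form of the quotient property [10]. For $\rho=0$ it corresponds to the greedy attainment of the Gaussian rate–distortion function in [11]. For intermediate $\rho$, our converse uses a union bound on every initial segment of the sorted coefficients, as in Derrida's generalized random energy model [12], and combines these bounds through concavity.

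Section 2 gives exact deterministic conditions. Section 3 presents the greedy algorithm and proves its optimality. The thresholds are derived in Section 4, and Section 5 lists what remains open.

## 2. Two-level ℓ₁ minimization

### 2.1. Two-level and multi-level ℓ₁-norms

Several levels cause little extra work, so we allow them throughout. Fix $0\le\rho_1<\dots<\rho_J<\rho_{J+1}=1$. Let $K=(K_1,\dots,K_J)$ be a vector of non-negative integers, with sum $|K|$. A vector $w\in\{\rho_1,\dots,\rho_{J+1}\}^n$ is *admissible* if at most $K_j$ of its components equal $\rho_j$, for each $j\le J$. Put
$$\|x\|_w=\sum_i w(i)|x(i)|,\qquad L^K(x)=\min_{w\text{ admissible}}\|x\|_w .$$
The minimum gives weight $\rho_1$ to the $K_1$ largest components, $\rho_2$ to the next $K_2$, and so on. For $J=1$ this is (2). We study
$$\min_x\ L^K(x)\quad\text{s.t. }\Phi x=\Phi x^0. \tag{4}$$

Write $x_S$ for the vector that equals $x$ on $S$ and zero elsewhere. The penalty $L^K$ is non-increasing in $K$. Counting the small weights placed on $S$ gives
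$$L^K(x)=\min_{0\le K'\le K}\left\{L^{K'}(x_S)+L^{K-K'}(x_{S^c})\right\}\ \ge\ L^K(x_S)+L^K(x_{S^c}). \tag{5}$$

### 2.2. Analysis based on a null space constant

Let $\mathcal N(\Phi)$ be the null space of $\Phi$. One number controls both the global and the local minimizers.

**Definition 1** (*null space constant*). For a non-empty index set $S$,
$$\gamma(S)=\min\left\{\frac{L^K(h_{S^c})}{\|h_S\|_1}:\ h\in\mathcal N(\Phi),\ h_S\ne0\right\}.$$

The minimum is attained, because fixing $w$, the signs of $h_S$ and $\|h_S\|_1=1$ leaves a linear program. Part (a) below follows the usual null space argument [13].

**Theorem 1.** *Suppose that any $m$ columns of $\Phi$ are independent and $|S|+|K|\le m<n$.*

*(a) Let $K_1\ge|S|$. Every $x^0$ supported in $S$ is the unique global minimizer of (4) if and only if $\gamma(S)>\rho_1$.*

*(b) Every $x^0$ supported in $S$ is the only local minimizer of (4) if and only if $\gamma(S)>1$.*

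**Proof.** A non-zero $h\in\mathcal N(\Phi)$ has more than $m$ non-zero components. Thus $h_{S^c}$ has more than $|K|$, and $L^K(h_{S^c})>0$. This settles the case $h_S=0$ in the strict inequalities below.

(a) Here $L^K(x^0)=\rho_1\|x^0\|_1$. If $\gamma(S)>\rho_1$, then (5) gives, for every non-zero $h\in\mathcal N(\Phi)$,
$$L^K(x^0+h)\ge L^K(x^0)-\rho_1\|h_S\|_1+L^K(h_{S^c})>L^K(x^0).$$
Otherwise, let $h$ attain $\gamma(S)$ and put $x^0=-h_S$. Then $h_{S^c}$ is another feasible point with no larger penalty.

(b) If $\gamma(S)>1$, every admissible $w$ and every non-zero $h\in\mathcal N(\Phi)$ satisfy
$$\|x^0+h\|_w\ge\|x^0\|_w-\|h_S\|_1+L^K(h_{S^c})>\|x^0\|_w .$$
In particular, $x^0$ is a global minimizer. Let $z$ be any local minimizer, and choose $w$ with $\|z\|_w=L^K(z)$. Then $z$ minimizes the convex function $\|\cdot\|_w$ on the feasible set locally, hence globally. So $z=x^0$.

Now suppose $\gamma(S)\le1$. Let $h$ attain it, and put $x^0=-h_S$ and $z=h_{S^c}$. For small $h'\in\mathcal N(\Phi)$, the $|K|$ largest components of $z+h'$ lie outside $S$. Therefore
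$$L^K(z+h')=\|h'_S\|_1+L^K((h+h')_{S^c})\ge\|h'_S\|_1+\gamma(S)\|h_S+h'_S\|_1\ge\gamma(S)\|h_S\|_1=L^K(z).$$
Thus $z\ne x^0$ is a local minimizer. □

The proof also shows that, when $\gamma(S)>1$, one step of the reweighted method in [1] recovers $x^0$ from any starting point.

## 3. Greedy algorithm for the two-level ℓ₁-norm

### 3.1. Gaussian measurements

From now on $\Phi$ has independent $N(0,1/m)$ entries and columns $\phi_i$. The norm $\|\cdot\|$ is Euclidean, and "w.h.p." means with probability tending to one. The weights $\rho_j$ are fixed. With $M=m/(2\log(n/k))$, we assume
$$k\to\infty,\qquad n/k\to\infty,\qquad k/M\to\kappa\in(0,\infty),\qquad K/M\to\lambda\in[0,\infty)^J. \tag{6}$$
Then $M=o(m)$, $\log n=o(m)$ and $\log(n/m)\sim\log(n/k)$. Moreover,
$$\log\binom nd=(T+o(1))\frac m2\quad\text{if } d/M\to T\in(0,\infty). \tag{7}$$

Set $c_{J+1}=1$. For $j=J,\dots,1$, define $c_j\in(\rho_j,c_{j+1}]$ by
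$$\int_{c_j}^{c_{j+1}}\frac{2y}{(y-\rho_j)^2}\,dy=\lambda_j, \tag{8}$$
and put $c(\lambda)=c_1$. Equivalently, $c_j$ is reached from $c_{j+1}$ by following $\dot y=-(y-\rho_j)^2/(2y)$ for time $\lambda_j$. The function $c$ is positive, continuous and non-increasing. For $J=1$, (8) is the first equation in (3).

Let $\mathcal I(s)=s^2-1-2\log s$, and let $\omega(\sigma)\in(0,1]$ solve $\mathcal I(\omega)=\sigma$. For $g\sim N(0,\mathbf I_m/m)$ and fixed $s\in(0,1)$,
$$\Pr(\|g\|\le s)\le e^{-m\mathcal I(s)/2}, \tag{9}$$
and Cramér's theorem gives equality up to a factor $e^{o(m)}$.

We use three further standard facts [14,15].

- A function of $\Phi$ that is 1-Lipschitz in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-mt^2/2}$.
- A fixed submatrix with $d$ columns has expected operator norm at most $1+\sqrt{d/m}$.
- (Gordon's inequality.) For a compact set $U$ of unit vectors and $g_0\sim N(0,\mathbf I_n)$,
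$$\mathbb E\min_{\|r\|=1}\max_{u\in U}\langle r,\Phi u\rangle\ge m^{-1/2}\,\mathbb E\max_{u\in U}\langle g_0,u\rangle-1 .$$

**Lemma 1.** *Fix $T>0$. Under (6), w.h.p. every $\lceil TM\rceil$-sparse $u$ satisfies*
$$\tfrac14e^{-T/2}\|u\|\le\|\Phi u\|\le(\sqrt T+2)\|u\|. \tag{10}$$
*There are also deterministic $\mu=(1-o(1))/\sqrt M$ and $\xi=1+o(1)$ such that, w.h.p., every $S$ of size $k$ satisfies*
$$\max_i\|\phi_i\|^2\le\xi,\qquad \max_{i\notin S}|\langle\phi_i,r\rangle|\ge\mu\|r\|\quad\forall r\in\mathbb R^m. \tag{11}$$

**Proof.** Concentration and a union bound give the bound on the column norms and, with (7), the upper bound in (10).

Put $s=e^{-T/2}/4$. The sparse unit vectors have a net, taken support by support, of mesh $s/(\sqrt T+2)$ and size $e^{(T+o(1))m/2}$. By (9), the probability that some net point has $\|\Phi u\|\le2s$ is at most $(\sqrt e/2)^me^{o(m)}$. This gives the lower bound.

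Apply Gordon's inequality to the $m$-sparse unit vectors. The $m$th largest magnitude in $g_0$ is $(1+o(1))\sqrt{2\log(n/m)}$ in probability. By concentration, w.h.p. and for all unit $r$, the $m$ largest components of $\Phi^Tr$ have squared norm at least $(1-o(1))m/M$, which tends to infinity. By (10), the $k$ largest contribute $O(1)$. Hence the square of the $(k+1)$th largest is at least $(1-o(1))/M$. □

### 3.2. Damped matching pursuit

A false solution that differs from $x^0$ by $v$ on its support $S$ must represent $\Phi v$ by the other columns. The following variant of matching pursuit [16] does so cheaply.

**Algorithm 1.** Damped matching pursuit for a target $r$.

- Set $u:=0$ and $K':=K$.

**while** $K'\ne0$

- Let $j$ be the smallest index with $K'_j>0$. Decrease $K'_j$ by one and set $y:=c(\mu^2K'/\xi)$.
- Choose $i\notin S$ maximizing $|\langle\phi_i,r\rangle|$.
- Set $\theta:=\mu(y-\rho_j)/(\xi y)$ and $t:=\theta\|r\|\operatorname{sgn}\langle\phi_i,r\rangle$.
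- Set $u(i):=u(i)+t$ and $r:=r-t\phi_i$.

**end**

- Add to $u$ a vector of least ℓ₁-norm that is supported in $S^c$ and has image $r$. Return $u$.

**Theorem 2.** *If (11) holds, then for every target $r$ the output is supported in $S^c$ and satisfies $\Phi u=r$ and*
$$L^K(u)\le\mu^{-1}c(\mu^2K/\xi)\,\|r\|.$$

**Proof.** We use induction on $|K|$. For $K=0$, linear programming duality and (11) give
$$\|u\|_1=\max\{\langle r,z\rangle:\ |\langle\phi_i,z\rangle|\le1\ \forall i\notin S\}\le\|r\|/\mu .$$

Let $K\ne0$ and $\|r\|=1$. The first step leaves a residual of norm at most
$$\sqrt{1-2\theta\mu+\xi\theta^2}\le1-\theta\mu+\xi\theta^2/2 .$$
Take optimal weights for the vector produced by the later steps. Give the first chosen index the spare weight $\rho_j$, unless its weight is already at most $\rho_j$. The induction hypothesis yields
$$L^K(u)\le\rho_j\theta+\frac y\mu\left(1-\theta\mu+\frac{\xi\theta^2}2\right)=\frac1\mu\left(y-\frac{\mu^2}{\xi}\,\frac{(y-\rho_j)^2}{2y}\right).$$
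The last bracket is one Euler step, of length $\mu^2/\xi$, for the differential equation following (8). Its solutions are convex in time, since they decrease and $(y-\rho_j)^2/(2y)$ increases for $y>\rho_j$. So the Euler step is at most the exact value $c(\mu^2K/\xi)$. □

### 3.3. Optimality of the greedy algorithm

We first prove a lower bound for separable penalties. Let $\mathcal F$ be the class of concave non-decreasing functions $f$ on $[0,\infty)$ with $f(0)=0$ and $f(a)/a\to1$ as $a\downarrow0$. They are 1-Lipschitz and subadditive. Define
$$P_f(u)=\frac1M\sum_if(\sqrt M|u(i)|),\qquad C_f(s)=\inf_{0<a<2s}\frac{f(a)}{a-a^2/(2s)},\qquad \Psi_f(s)=\int_0^sC_f(t)\,dt. \tag{12}$$
The function $C_f$ is non-increasing, and $f(2s)/(2s)\le C_f(s)\le1$.

A greedy step with coefficient $a/\sqrt M$ costs $f(a)/M$ and shortens a residual of norm $s$ by about $(a-a^2/(2s))/M$. Thus $\Psi_f(s)$ is the greedy cost of removing that residual. The next lemma limits what any other choice of columns can do. For $\beta\ge0$, let $G_\beta$ be a primitive of
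$$G_\beta'(s)=\frac{1+\sqrt{1+4\beta s^2}}{s},\qquad s>0.$$

**Lemma 2.** *Let $m\ge3$, $\nu=(m-2)/2$ and $g\sim N(0,\mathbf I_m/m)$. For $r\ne0$ and $t\ge0$,*
$$\mathbb E\,e^{\nu[G_\beta(\|r\|)-G_\beta(\|r+tg\|)-\beta t^2]}\le1,\qquad \mathbb E\,e^{\nu\mathcal I(\|g\|)}\le\sqrt m .$$

**Proof.** Write $G=G_\beta$. We have $G'^2-2G'/s=4\beta$. Also $-G''\le G'/s$, because $sG'$ is non-decreasing. For $\psi(z)=e^{-\nu G(\|z\|)}$ and $s=\|z\|>0$,
$$\frac{\Delta\psi}{\psi}=\nu^2G'^2-\nu G''-\frac{\nu(m-1)G'}s\le\nu^2\left(G'^2-\frac{2G'}s\right)=4\nu^2\beta\le2m\nu\beta .$$
Let $W$ be standard Brownian motion in $\mathbb R^m$. The process $r+W_\tau/\sqrt m$ almost surely avoids zero. By Itô's formula, $e^{-\nu\beta\tau}\psi(r+W_\tau/\sqrt m)$ is a positive local supermartingale, hence a supermartingale. Taking $\tau=t^2$ proves the first bound.

Integration against the density of $\|g\|^2$ shows that the second expectation equals $e^{1-m/2}(m/2)^{m/2}/\Gamma(m/2)$. Stirling's inequality bounds it by $e\sqrt{m/(4\pi)}\le\sqrt m$. □

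**Theorem 3.** *Assume (6), and fix $f\in\mathcal F$, $\sigma\ge0$ and $\varepsilon>0$. Let $\mathcal S$ be a deterministic family of $k$-element sets with $\log|\mathcal S|\le(\sigma+o(1))m/2$. Then w.h.p.*
$$P_f(h_{S^c})\ge\Psi_f(\omega(\sigma))-\varepsilon$$
*for all $S\in\mathcal S$ and all $h\in\mathcal N(\Phi)$ with $\|h_S\|=1$.*

**Proof.** Write $C=C_f$ and $\Psi=\Psi_f$. Since $\Psi(\omega(\sigma))\le1$, we may assume $P_f(h_{S^c})\le1$. Fix $\delta\in(0,1)$, and put $T=4/\delta^2$ and $\omega_*=\omega(\sigma+2\delta)$. Choose $\bar a>0$, an integer $N\ge2$ and $\eta>0$, in this order, so that
$$f(\bar a)\ge\frac{\bar a}{1+\delta},\quad(\sqrt T+2)\sqrt{2T}\,\bar a\le\delta,\quad N\delta f(\bar a)\ge2,\quad\eta<\min\{\delta,1/N,\omega_*\}.$$
These constants do not depend on $n$. We take $n$ large and assume (10) at the finitely many sparsity levels used below.

*Step 1: blocks and tail.* Sort $S^c$ by decreasing $|h(i)|$. Let $B_1,\dots,B_N$ be the first $N$ blocks of size $d=\lfloor\delta M\rfloor$, and let $u$ be the part of $h_{S^c}$ outside them. Define
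$$a_i=\sqrt M\min_{l\in B_i}|h(l)|,\qquad t_i=\|h_{B_i}\|,\qquad s_i=\|\Phi h_{S\cup B_1\cup\dots\cup B_i}\|,$$
with $s_0=\|\Phi h_S\|$. Then
$$t_i^2\le\delta a_{i-1}^2\quad(i\ge2),\qquad \frac dM\sum_{i=1}^Nf(a_i)+P_f(u)\le P_f(h_{S^c})\le1. \tag{13}$$
It follows that $a_N\le\bar a$. By concavity, $\|u\|_1/\sqrt M\le(1+\delta)P_f(u)$.

Divide $u$ into consecutive groups of $\lceil TM\rceil$ components. The first group has norm at most $\sqrt{2T}\bar a$. Each later group has norm at most the ℓ₁-norm of its predecessor divided by $\sqrt{TM}$. Since $\Phi h=0$, (10) gives
$$s_N=\|\Phi u\|\le\delta+(1+\delta)^2P_f(u)\le P_f(u)+4\delta. \tag{14}$$
In particular $s_N\le5$. The lower bound in (10) now gives $\|h-u\|\le A$ for a constant $A$ independent of $n$, $S$ and $h$. Hence $a_1\le2A/\sqrt\delta$.

*Step 2: supporting parabolas.* Let $\mathcal A$ be the set of multiples of $\eta$ in $(0,2A/\sqrt\delta+\eta]$. For $\alpha\in\mathcal A$, with $f'$ the right derivative, put
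$$p_\alpha=f(\alpha)-\frac{\alpha f'(\alpha)}2,\qquad q_\alpha=\frac{f'(\alpha)}{2\alpha}.$$
By concavity, $f(a)\le p_\alpha+q_\alpha a^2$ for $a\ge0$, with equality at $a=\alpha$. Also $p_\alpha$ is positive and non-decreasing in $\alpha$, being the average of $f(\alpha)$ and $f(\alpha)-\alpha f'(\alpha)$.

By (12), $C(s)(a-a^2/(2s))\le p_\alpha+q_\alpha a^2$ for every $a>0$. The discriminant condition is $C(s)^2\le4p_\alpha(q_\alpha+C(s)/(2s))$, which gives
$$C(s)\le p_\alpha\,G'_{q_\alpha/p_\alpha}(s). \tag{15}$$

*Step 3: a bound for every initial segment.* Let $\mathcal B=\{0\}\cup\{q_\alpha/p_\alpha:\alpha\in\mathcal A\}$ and $\hat s_i=\max\{s_i,\eta\}$. Define
$$X_0=\mathcal I(\hat s_0),\qquad X_i=\max_{\beta\in\mathcal B}\left[G_\beta(\hat s_{i-1})-G_\beta(\hat s_i)-\beta t_i^2\right]_+\quad(i\ge1).$$
These quantities make sense for any $S\in\mathcal S$, any disjoint $d$-element sets $B_i\subset S^c$, and any coefficient vector on the union of these sets. We claim that w.h.p., for all such choices with $\|h_S\|=1$ and total norm at most $A$,
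$$\sum_{i=0}^lX_i\le\sigma+(l+1)\delta,\qquad 0\le l\le N. \tag{16}$$

First fix $l$, the sets and the coefficients. Given the columns used earlier, $\Phi h_{B_i}$ has the law of $t_ig$. If $s_{i-1}<\eta$, then $X_i=0$. Otherwise, replacing $\hat s_i$ by $s_i$ can only increase $X_i$. Also $X_0\le\mathcal I(s_0)$. So Lemma 2 gives
$$\mathbb E\exp\Big(\nu\sum_{i=0}^lX_i\Big)\le\sqrt m\,(1+|\mathcal B|)^l .$$
By (7), there are at most $e^{(\sigma+l\delta+o(1))m/2}$ choices of $S,B_1,\dots,B_l$. For each choice, the coefficients have a net of any fixed mesh with $e^{O(M)}=e^{o(m)}$ points. By Markov's inequality, the sum exceeds $\sigma+(l+\frac12)\delta$ at some net point with probability at most $e^{-\delta m/4+o(m)}$.

Under (10), the $X_i$ are Lipschitz functions of the coefficients, with a constant independent of $n$, because $\hat s_i\ge\eta$ and all the norms are bounded. A sufficiently fine mesh proves (16).

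*Step 4: summation.* Return to the vector $h$ of Step 1. By (16) with $l=0$, we have $\hat s_0>\omega_*$. Hence
$$X_0+2\log(\hat s_0/\omega_*)=\mathcal I(\omega_*)+\hat s_0^2-\omega_*^2\ge\sigma+2\delta .$$
The choice $\beta=0$ gives $X_i\ge2\log(\hat s_{i-1}/\hat s_i)$. Therefore
$$\sum_{i=0}^lX_i+2\log(\hat s_l/\omega_*)\ge\sigma+2\delta,\qquad0\le l\le N. \tag{17}$$

If $\hat s_N\ge\omega_*$, then (14) gives $\Psi(\omega_*)\le\hat s_N\le P_f(h_{S^c})+5\delta$.

Otherwise, let $i_0$ be the first index with $\hat s_{i_0}<\omega_*$. Comparing (16) and (17) at $l=i_0$ shows that $i_0\ge2$. For $2\le i\le N$, set
$$Y_i=\begin{cases}0,&i<i_0,\\ X_i-2\log(\hat s_{i-1}/\omega_*),&i=i_0,\\ X_i,&i>i_0.\end{cases}$$
Subtracting (17) at $i_0-1$ from (16), we obtain
$$\sum_{i=2}^lY_i\le(l-1)\delta \tag{18}$$
for $i_0\le l\le N$. The same bound is trivial for $2\le l<i_0$.

Let $\alpha_i$ be the least element of $\mathcal A$ with $\alpha_i\ge a_{i-1}$, and let $p_i,q_i$ be its coefficients from Step 2. The $p_i$ are non-increasing in $i$. For $i>i_0$,
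$$\Psi(\hat s_{i-1})-\Psi(\hat s_i)\le p_iY_i+q_it_i^2 .$$
This follows by integrating (15) when $\hat s_i\le\hat s_{i-1}$, and the left side is negative otherwise. Since $G_\beta'(s)\ge2/s$, (15) also gives
$$\Psi(\omega_*)-\Psi(\hat s_{i_0})\le p_{i_0}Y_{i_0}+q_{i_0}t_{i_0}^2 .$$

Summation by parts and (18) give $\sum p_iY_i\le\delta\sum p_i$. Adding the inequalities above and using $t_i^2\le\delta\alpha_i^2$, we find
$$\Psi(\omega_*)-\Psi(\hat s_N)\le\delta\sum_{i=2}^N(p_i+q_i\alpha_i^2)=\delta\sum_{i=2}^Nf(\alpha_i)\le\delta\sum_{i=1}^{N-1}f(a_i)+\delta .$$
By (14), $\Psi(\hat s_N)\le P_f(u)+5\delta$. Together with (13), this shows that in both cases
$$\Psi(\omega(\sigma+2\delta))\le P_f(h_{S^c})+6\delta+o(1).$$
Taking $\delta$ small finishes the proof. □

The penalty $L^K$ is not separable. However, up to an additive constant it lies above a separable penalty that gives exactly the value in Theorem 2.

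**Theorem 4.** *Assume (6), and let $\mathcal S$, $\sigma$ and $\varepsilon$ be as in Theorem 3. Then w.h.p.*
$$L^{K'}(h_{S^c})\ge\big(\omega(\sigma)\,c(K'/M)-\varepsilon\big)\sqrt M\,\|h_S\|$$
*for all $S\in\mathcal S$, $h\in\mathcal N(\Phi)$ and $0\le K'\le K$.*

**Proof.** Since $L^{K'}$ is monotone in $K'$ and $c$ is continuous, a finite grid of values of $K'/M$ suffices. It is therefore enough to treat $K'=K$ for an arbitrary $\lambda$ in (6). By homogeneity, take $\|h_S\|=1$.

Write $\omega=\omega(\sigma)$. With $c_j$ from (8), define
$$y_1=\sqrt{c_1/\omega},\qquad\zeta_j=\frac{c_j-\rho_j}{y_j},\qquad y_{j+1}=\frac{c_{j+1}-\rho_j}{\zeta_j}\quad(j\le J),\qquad\zeta_{J+1}=0 .$$
The $y_j$ are non-decreasing and the $\zeta_j$ are decreasing. The lines $\rho_j+\zeta_jy$ and $\rho_{j+1}+\zeta_{j+1}y$ meet at $y_{j+1}$. Consequently,
$$D(y)=\min_{j\le J+1}(\rho_j+\zeta_jy)$$
follows the $j$th line on $[y_j,y_{j+1}]$, where it rises from $c_j$ to $c_{j+1}$. It equals one after $y_{J+1}$. The function $s(y)=D(y)/y^2$ decreases from $\omega$ to zero on $[y_1,\infty)$.

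Let $f(a)=\min_{j\le J+1}(\rho_ja+\zeta_j^2/2)$, which belongs to $\mathcal F$. Since $\zeta_j^2/2+y^2a^2/2\ge\zeta_jya$,
$$f(a)\ge D(y)a-\frac{y^2a^2}2=D(y)\left(a-\frac{a^2}{2s(y)}\right).$$
Thus $C_f(s(y))\ge D(y)$. Integration by parts and (8) give
$$\Psi_f(\omega)\ge\omega c_1+\int_{y_1}^\infty s\,dD=\omega c_1+\sum_{j\le J}\int_{c_j}^{c_{j+1}}\frac{\zeta_j^2D}{(D-\rho_j)^2}\,dD=\omega c_1+\sum_{j\le J}\frac{\lambda_j\zeta_j^2}2 .$$
On the other hand, $\rho_ja\ge f(a)-\zeta_j^2/2$ implies
$$\frac{L^K(h_{S^c})}{\sqrt M}\ge P_f(h_{S^c})-\sum_{j\le J}\frac{K_j\zeta_j^2}{2M}.$$
Theorem 3 now gives the result. □

For a single support we have $\sigma=0$ and $\omega(0)=1$. Theorems 2 and 4 then show that the cheapest representation of $\Phi v$ by columns outside $S$ costs $(c(\lambda)+o(1))\sqrt M\|v\|$, for a fixed $v$ supported in $S$. Algorithm 1 attains this value.

## 4. Recovery thresholds

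### 4.1. Recovery of a given signal

For $x^0$ with support $S$ of size $k$, define
$$\Theta(x^0)=\max_{0\le K'\le K}\ \sup_{v\ne0,\ \operatorname{supp}v\subseteq S}\ \frac{L^K(x^0)-L^{K'}(x^0-v)}{\sqrt M\,c\big((K-K')/M\big)\,\|v\|}.$$
This number is deterministic. It depends on $x^0$ only through its $k$ non-zero magnitudes, on which we place no restriction.

**Theorem 5.** *Assume (6), and let $x^0$ be a deterministic sequence of signals with $k$ non-zero components. If $\limsup\Theta(x^0)<1$, then w.h.p. $x^0$ is the unique global minimizer of (4). If $\liminf\Theta(x^0)>1$, then w.h.p. it is not a global minimizer.*

**Proof.** Let $h\in\mathcal N(\Phi)$ be non-zero, and let $K'$ attain the minimum in (5) for $x^0+h$. Theorem 4 with $\mathcal S=\{S\}$ gives, uniformly in $h$,
$$L^K(x^0+h)-L^K(x^0)\ge\big(1-\Theta(x^0)-o(1)\big)\sqrt M\,c\big((K-K')/M\big)\,\|h_S\| .$$
In the first case this is positive when $h_S\ne0$. When $h_S=0$, (5) gives an increase of at least $L^K(h)$, which is positive as in the proof of Theorem 1.

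In the second case, choose deterministic $K'$ and $v$ whose ratio in $\Theta(x^0)$ is at least $1+\varepsilon$, for a fixed $\varepsilon>0$. W.h.p. $\|\Phi v\|=(1+o(1))\|v\|$. Apply Algorithm 1 to $\Phi v$ with $K-K'$ in place of $K$, and call the output $u$. Then $x^0-v+u$ is feasible. By (5), Lemma 1 and Theorem 2, its penalty is less than $L^K(x^0)$. □

If $K_1\ge k$, then $\Theta(x^0)\le\rho_1\sqrt{k/M}/c(K/M)$. Equality holds for signals with equal non-zero magnitudes, by taking $K'=0$ and $v=x^0$. These signals are therefore the hardest.

### 4.2. Uniform recovery and local minimizers

**Theorem 6.** *Assume (6), and let $S$ be a deterministic set of size $k$. In probability,*
$$\gamma(S)\to\frac{c(\lambda)}{\sqrt\kappa},\qquad\qquad\min_{|S'|=k}\gamma(S')\to\frac{\omega(\kappa)\,c(\lambda)}{\sqrt\kappa}.$$
*Consequently, the four conditions in Table 1 are sharp. For several levels they hold with $c=c(\lambda)$ and $\rho=\rho_1$, and the first row requires $K_1\ge k$.*

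**Proof.** The lower bounds follow from $\|h_S\|_1\le\sqrt k\|h_S\|$ and Theorem 4, with $\sigma=0$ and $\sigma=\kappa$ respectively.

Let $\mathbf 1_{S'}$ be the indicator vector of $S'$. Applying Theorem 2 to the target $-\Phi\mathbf 1_{S'}$ gives, w.h.p. and for all $S'$ of size $k$,
$$\gamma(S')\le\frac{c(\lambda)+o(1)}{\sqrt\kappa}\cdot\frac{\|\Phi\mathbf 1_{S'}\|}{\sqrt k}.$$
For a fixed set, the last factor tends to one. It remains to show that $Z=\min_{S'}\|\Phi\mathbf 1_{S'}\|/\sqrt k$ is at most $\omega+o(1)$ w.h.p., where $\omega=\omega(\kappa)$. We combine a second moment with concentration, following [17].

Let $V$ count the sets with $\|\Phi\mathbf 1_{S'}\|\le\omega\sqrt k$. By (7) and the sharpness of (9), $\mathbb EV=e^{o(m)}$. Two sets with $\tau k$ common elements give Gaussian vectors with correlation $\tau$. For $\theta\ge0$, the Chernoff bound shows that both are counted with probability at most
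$$e^{m\theta\omega^2}\big(1+2\theta+(1-\tau^2)\theta^2\big)^{-m/2}.$$
Take $\theta=(1-\tau/2)\theta_0$ with $\theta_0=\omega^{-2}-1$. Since $(1-\tau/2)(1+\tau)\ge1$, Taylor's formula gives
$$1+2\theta+(1-\tau^2)\theta^2\ge1+(2-\tau)\theta_0+\tfrac12(2-\tau)(1-\tau)\theta_0^2\ge(1+\theta_0)^{2-\tau}.$$
As $\log(1+\theta_0)-\theta_0\omega^2=\kappa$, the probability is at most $e^{-(2-\tau)\kappa m/2}$.

The number of such pairs is at most $\binom nk2^k\binom n{(1-\tau)k}\le e^{((2-\tau)\kappa+o(1))m/2}$, uniformly in $\tau$. Hence $\mathbb EV^2\le e^{o(m)}$, and
$$\Pr(Z\le\omega)\ge(\mathbb EV)^2/\mathbb EV^2\ge e^{-o(m)}.$$
The function $Z$ is 1-Lipschitz in $\Phi$. Concentration first forces $\mathbb EZ\le\omega+o(1)$, and then gives the same bound for $Z$ w.h.p.

Finally, the hypotheses of Theorem 1 hold almost surely for large $n$. That theorem turns the two limits into Table 1. □

The equation defining $\omega$ also governs the smallest sparse eigenvalue at fixed sparsity [18]. In the second row of Table 1, the signal with a false local minimizer is the one built in Theorem 1, so its amplitudes depend on $\Phi$.

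Table 2 lists rounded solutions of the threshold equations.

**Table 2.** Critical values of $m/(k\log(n/k))$ for two levels and $K=k$.

| Penalty | Global, fixed support | Global, all supports | Local, fixed support | Local, all supports |
|---|---|---|---|---|
| ℓ₁-norm | 2 | $2e\approx5.44$ | 2 | $2e\approx5.44$ |
| $\rho=1/3$ | 0.61 | 2.03 | 2.71 | 5.96 |
| $\rho=1/10$ | 0.38 | 1.12 | 3.25 | 6.39 |
| $\rho=0$ | 0 | 0 | 3.53 | 6.61 |

A zero means that every positive constant suffices. Since $\rho<c<1$ when $K\ge k$, the global thresholds are strictly below those of (1) and the local thresholds are strictly above. This quantifies the trade-off described in [1].

The results also bear on the choice of parameters. Among multi-level penalties with a given $\rho_1$ and $K_1\ge k$, the two-level penalty with $K=k$ is pointwise largest, so it maximizes $\gamma(S)$. Further levels cannot improve Table 1 within this class.

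For two levels with $\rho>0$, $K/k\to\infty$ and $K+k\le m$, Theorem 6 holds with $c=\rho$. The lower bound follows from $L^K\ge\rho\|\cdot\|_1$ and the case $K=0$. The upper bound follows from monotonicity in $K$, since $c(\lambda)\to\rho$ as $\lambda\to\infty$. Thus $K\approx m/3$, which the rule in [1] produces when (1) fails, loses the whole leading-order gain in these global thresholds.

### 4.3. Other non-convex penalties

Fix $f\in\mathcal F$ and let $P(x)=\sum_if(|x(i)|)$. After normalization, this includes the log-sum penalty [19], SCAD [20] and the capped ℓ₁-norm. For $x^0$ with support $S$, put
$$\Theta_f(x^0)=\sup_{v\ne0,\ \operatorname{supp}v\subseteq S}\frac{P(x^0)-P(x^0-v)}{M\,\Psi_f(\|v\|/\sqrt M)}.$$

**Theorem 7.** *Assume (6). Let $x^0$ be deterministic, with $k$ non-zero components and $\|x^0\|=O(\sqrt k)$. If $\limsup\Theta_f(x^0)<1$, then w.h.p. $x^0$ uniquely minimizes $P$ subject to $\Phi x=\Phi x^0$. If $\liminf\Theta_f(x^0)>1$, then w.h.p. it is not a global minimizer.*

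**Proof.** We first show that, under (11), every unit target has a representation $u$ on $S^c$ with $P_f(u)\le\Psi_f(1)+o(1)$. Divide $(0,1]$ into $N$ equal intervals. While the residual norm lies in $(s,s+1/N]$ with $s\ge1/N$, take greedy steps with coefficient $a/\sqrt M$, where $a$ nearly attains $C_f(s)$. Each step costs $f(a)/M$ and reduces the norm by at least $(a-a^2/(2s)-o(1))/M$. Once the norm is at most $1/N$, finish by ℓ₁ minimization, at cost at most $(1+o(1))/N$. By subadditivity, the total cost is bounded by a Riemann sum for $\Psi_f(1)$ plus an arbitrarily small error.

Next put $f_s(a)=f(sa)/s$ and $f_0(a)=a$. These functions belong to $\mathcal F$ and are non-increasing in $s$. The value $\Psi_{f_s}(1)=\Psi_f(s)/s$ is positive and continuous, and tends to $1=\Psi_{f_0}(1)$ as $s\downarrow0$. Apply the preceding construction, and Theorem 3 with $\mathcal S=\{S\}$, to a finite grid of values of $s$. This gives two statements w.h.p., uniformly for $\|h_S\|$ and $\|r\|$ up to any fixed multiple of $\sqrt M$:

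1. Every $h\in\mathcal N(\Phi)$ satisfies $P(h_{S^c})\ge(1-o(1))M\Psi_f(\|h_S\|/\sqrt M)$.
2. Every $r$ has a representation $u$ on $S^c$ with $P(u)\le(1+o(1))M\Psi_f(\|r\|/\sqrt M)$.

Suppose $\limsup\Theta_f<1$. The first statement gives $P(x^0+h)>P(x^0)$ when $0<\|h_S\|\le\|x^0\|$. For larger $\|h_S\|$, scale $h$ down until $\|h_S\|=\|x^0\|$ and take $v=x^0$ in $\Theta_f$. This shows that $P(h_{S^c})>P(x^0)$ already. The case $h_S=0$ is immediate.

Suppose $\liminf\Theta_f>1$. No $v$ with $\|v\|>\|x^0\|$ gives a larger ratio than $v=x^0$. So there is a deterministic $v$ with $\|v\|\le\|x^0\|$ and ratio at least $1+\varepsilon$. The second statement with $r=\Phi v$ gives a feasible point $x^0-v+u$ of smaller penalty. □

## 5. Conclusion and further study

For Gaussian measurements and sublinear sparsity, the least two-level cost of a false representation is given by one differential equation, and a greedy algorithm attains it. This gives the sharp global threshold for each signal and the four uniform thresholds in Table 1. The same method covers several levels and, for fixed signals, separable concave penalties of finite slope.

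Several questions remain. We have not found the global threshold over all supports when $K<k$, or the threshold for false local minimizers of one prescribed signal. Our nets are negligible only when $k=o(m)$, so the case of $k$ proportional to $n$ needs another argument. Finally, these results do not decide how much of the gain in Table 2 an efficient decoder can realize.

## References

[1] X. Huang, Y. Liu, L. Shi, S. Van Huffel, J.A.K. Suykens, Two-level ℓ₁ minimization for compressed sensing, Signal Process. 108 (2015) 459–475.

[2] D.L. Donoho, J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, J. Am. Math. Soc. 22 (2009) 1–53.

[3] Y. Wang, W. Yin, Sparse signal reconstruction via iterative support detection, SIAM J. Imaging Sci. 3 (2010) 462–491.

[4] X. Huang, L. Shi, M. Yan, Nonconvex sorted ℓ₁ minimization for sparse approximation, J. Oper. Res. Soc. China 3 (2015) 207–229.

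[5] H. Tran, C. Webster, A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations, Results Appl. Math. 3 (2019) 100011.

[6] T. Amir, R. Basri, B. Nadler, The trimmed lasso: sparse recovery guarantees and practical optimization by the generalized soft-min penalty, SIAM J. Math. Data Sci. 3 (2021) 900–929.

[7] M.A. Khajehnejad, W. Xu, A.S. Avestimehr, B. Hassibi, Improving the thresholds of sparse recovery: an analysis of a two-step reweighted basis pursuit algorithm, arXiv:1111.1396.

[8] M. Wang, W. Xu, A. Tang, On the performance of sparse recovery via ℓp-minimization (0 ≤ p ≤ 1), arXiv:1011.5936.

[9] K. Morita, F. Ricci-Tersenghi, M. Ohzeki, Phase transition in compressed sensing using log-sum penalty and adaptive smoothing, arXiv:2604.13511.

[10] P. Wojtaszczyk, Stability and instance optimality for Gaussian measurements in compressed sensing, Found. Comput. Math. 10 (2010) 1–13.

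[11] R. Venkataramanan, T. Sarkar, S. Tatikonda, Lossy compression via sparse linear regression: computationally efficient encoding and decoding, IEEE Trans. Inf. Theory 60 (2014) 3265–3278.

[12] B. Derrida, A generalization of the random energy model which includes correlations between energies, J. Physique Lett. 46 (1985) 401–407.

[13] A. Cohen, W. Dahmen, R. DeVore, Compressed sensing and best k-term approximation, J. Am. Math. Soc. 22 (2009) 211–231.

[14] Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985) 265–289.

[15] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, 2001, pp. 317–366.

[16] S.G. Mallat, Z. Zhang, Matching pursuits with time-frequency dictionaries, IEEE Trans. Signal Process. 41 (1993) 3397–3415.

[17] A.M. Frieze, On the independence number of random graphs, Discrete Math. 81 (1990) 171–175.

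[18] Z. Dong, T. Jiang, T. Pham, J. Yao, Extreme principal minors of Wishart and deformed GOE matrices, arXiv:2608.13154.

[19] E.J. Candès, M.B. Wakin, S.P. Boyd, Enhancing sparsity by reweighted ℓ₁ minimization, J. Fourier Anal. Appl. 14 (2008) 877–905.

[20] J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, J. Am. Stat. Assoc. 96 (2001) 1348–1360.
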